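\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Theorem (informal)}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Samp}{Samp}

\title{\bfseries Tight Regret for Adversarial Multiplayer Bandits under Reactive Blackouts, without Collision Information or Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial multiplayer bandits without collision information, $m$ players choose among $K>m$ arms for $T$ rounds, colliding players earn nothing, and each player sees only its own reward. Gan~\cite{gan} recently obtained square-root regret against oblivious adversaries, on the principle that an adversary gains nothing by blocking the players' signals with zero rewards. We ask whether this remains true when the jammer watches the players. Our jammer fixes the rewards in advance and may then, at most $b$ times, black out all arms for an interval of its choice. No regret accrues during a blackout, and a centralized learner keeps its usual guarantee.

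For decentralized players we show that the minimax regret is $\widetilde\Theta(\sqrt T+T^{1/3}b^{2/3})$ for fixed $m,K$ and all $0\le b\le T$. For fixed $m$ and $T\ge K^9(b+1)$ it is $\widetilde\Theta(\sqrt{KT}+T^{1/3}b^{2/3})$. The lower bound holds even with collision information. The upper bound uses neither collision information nor shared randomness, and it holds against every adaptive adversary that can produce at most $2^b$ reward matrices. The strategy has three parts. (i)~The followers hop between arms in every round, while a coordinator corrects the team's marginals. (ii)~An error-free channel renews the hopping schedule with short seeds. (iii)~A challenge and response establishes a long common index at a cost nearly linear in its length.
\end{abstract}

\tableofcontents

\section{Introduction}

Several radios share a band of channels whose qualities vary over time. They have no control channel, and a lost packet may be due to a bad channel or to another radio. An interferer listens to the band and now and then shuts all of it down. While the band is down no allocation of channels would deliver anything, so the radios lose nothing relative to the best allocation. Can the interferer still make them learn badly, only by choosing when to strike?

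Without the interferer this is the adversarial multiplayer bandit problem without collision information. Bubeck, Li, Peres and Sellke~\cite{blps} gave the first sublinear bounds, and Gan~\cite{gan} obtained regret $\widetilde O(m^{3/2}\sqrt{KT})$. Gan's players signal through deliberate collisions. Zero rewards can delay a signal indefinitely, but they deprive the comparator of reward too, so the delay is harmless. That argument assumes that the zeros are placed before play. At the other extreme, an adversary that adaptively lowers the rewards of \emph{individual} arms forces linear regret~\cite[Section~2.4]{blps}.

Our interferer cannot favor one arm over another. Its only adaptive move is the one that is harmless in~\cite{gan}. We determine what that move is worth.

\begin{informal}
Fix $2\le m<K$. Against a jammer that watches the players and may black out all arms during $b\le T$ intervals, the minimax regret without shared randomness is
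\[
 \widetilde\Theta\bigl(\sqrt T+T^{1/3}b^{2/3}\bigr),
\]
with or without collision information.
\end{informal}

Up to logarithms, square-root regret therefore survives $T^{1/4}$ blackouts and no more. With $\sqrt T$ blackouts the rate is $T^{2/3}$, which~\cite{blps} had conjectured for oblivious adversaries. With unlimited blackouts it is linear. Table~\ref{tab:known} compares the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Learner & Adversary & Regret for fixed $m,K$\\
\midrule
Centralized & adaptive & $O(\sqrt T)$~\cite{abl}\\
Decentralized & oblivious & $\widetilde O(T^{1-1/(2m)})$~\cite{blps}; $\widetilde O(\sqrt T)$~\cite{gan}\\
Decentralized, $m=2$, $K=3$ & adaptive & $\Omega(T)$~\cite{blps}\\
\textbf{Decentralized} & \textbf{$b$ reactive blackouts} & $\widetilde\Theta(\sqrt T+T^{1/3}b^{2/3})$ \textbf{(Theorem~\ref{thm:main})}\\
\bottomrule
\end{tabular}
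\caption{Known and new bounds. Decentralized players have no shared randomness or collision information.}
\label{tab:known}
\end{table}

\subsection{Model and main result}

The players are those of~\cite{gan}. They have labels $0,\dots,m-1$ and a common round counter, and they know all parameters. We call player~$0$ the \emph{coordinator} and the rest \emph{followers}. In round $t\in[T]$ the arms have rewards $r_t\in[0,1]^K$. Player~$i$ picks $A_{i,t}\in[K]$, using its own past and its private coins, and sees only
\[
 Y_{i,t}=r_t(A_{i,t})\,\ind\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.
\]
Write $Y_t=\sum_iY_{i,t}$ and $r_t(S)=\sum_{a\in S}r_t(a)$. As in~\cite{blps}, the regret is
\[
 R_T=\max_{S\subseteq[K],\,|S|=m}\ \E\sum_{t=1}^T\bigl(r_t(S)-Y_t\bigr).
\]

A \emph{$b$-jammer} knows the strategy and fixes a matrix $\rho\in[0,1]^{T\times K}$ before play. Before round~$t$ it sees all earlier arm choices and either sets $r_t=\rho_t$ or \emph{blacks out} the round by setting $r_t=0$. The blacked-out rounds must form a union of at most $b$ intervals. Let $R^*_T(b)$ be the minimax regret against $b$-jammers. A mixture of adversaries causes no more regret than the best of them, so we may take adversaries to be deterministic. Put $N=2Km(T+1)$ and $\ell=\lceil\log_2N\rceil$.

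\begin{theorem}[Main result]\label{thm:main}
There are an absolute constant $C$ and constants $c_m>0$, depending only on $m$, such that for all integers $2\le m<K\le T$ and $0\le b\le T$,
\[
 c_m\bigl(\sqrt{KT}+T^{1/3}b^{2/3}\bigr)\le R_T^*(b)
 \le Cm^3\ell^3\bigl(\sqrt{KT}+T^{1/3}b^{2/3}\bigr)+Cm^2K^3\ell^2(b+1).
\]
The lower bound also holds if players are told when they collide.
\end{theorem}

The last term can be absorbed when $K$ is fixed, and also when $T\ge K^9(b+1)$.

The upper bound uses only one property of jammers. Consider any adversary that chooses $r_t$ as a function of earlier arm choices. Say that it has \emph{width at most $\beta$} if the matrices it can produce form a set of size at most $2^\beta$. The matrix of a $b$-jammer is determined by $2b$ endpoints, so its width is at most $2b\ell$.

\begin{theorem}[Adversaries of bounded width]\label{thm:width}
For every integer $\beta\ge0$ there is a strategy such that, against every adversary of width at most $\beta$,
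\[
 R_T\le Cm^3\ell^2\bigl(\sqrt{KT}+T^{1/3}\beta^{2/3}\bigr)+Cm^2K^3\ell(\beta+\ell).
\]
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}[label=(\arabic*)]
\item \emph{Nothing the players exchange is secret.} The adversary has unlimited memory and computing power. It knows the public table used by the strategy and can read every message.
\item \emph{The new term is a cost of decentralization.} A centralized learner has regret $O(\sqrt{mKT})$ against every adaptive adversary~\cite{abl}.
\item \emph{Limitations.} The players must know an upper bound on $b$. Our table has exponential size, and we make no claim of computational efficiency. The dependence on $m$ and the additive term are not optimized; at $b=0$ the bound of~\cite{gan} is better in both respects.
\end{enumerate}

\subsection{Why the rate is \texorpdfstring{$T^{1/3}b^{2/3}$}{T\^{}(1/3) b\^{}(2/3)}}

Players who avoid collisions for $B$ rounds exchange no information during that time. On $m+1$ arms this forces some of them to follow a schedule that an observer of the past can compute. Against random rewards such a schedule is lucky or unlucky by about $\sqrt B$, and the jammer erases lucky stretches. This suggests regret
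\[
 T/B+b\sqrt B,
\]
whose minimum over $B$ has order $T^{1/3}b^{2/3}$.

To match this, a strategy must keep the value of one blackout near $\sqrt B$. A follower that holds its arm for $B$ rounds, in the manner of the slow players of~\cite{blps,gan}, can be lucky by order $B$. A wrongly decoded message can also cost order $B$. Either would lead to $T/B+bB$, that is, to $\sqrt{bT}$. A union bound over the jammer's matrices, applied to deviations over the whole horizon, also gives only $\sqrt{bT}$. We therefore move the followers in every round and use a channel that never errs. We apply the union bound only to the few stretches in which the adversary departs from a forecast.

\subsection{Related work}

\paragraph{Jamming and limited adaptivity.}
Shi and Shen~\cite{shishen} bound regret in terms of the runs or the number of zero rewards. For stochastic rewards with collision information, Sawant et al.~\cite{sawant} treat jammers with prescribed behavior, and Mahesh et al.~\cite{mahesh} obtain regret nearly linear in the number of hostile collisions. Our blackouts have unlimited length, and the comparator suffers them too. Adversaries with few adaptive interruptions were introduced for streaming algorithms in~\cite{sss}. Teams that hide their correlation from an opponent are studied in repeated games, under imperfect monitoring~\cite{gt} or bounded memory~\cite{bp}.

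\paragraph{Techniques.}
From~\cite{gan} we take the use of positive observations as certificates, the parity tests and confirmations, an anchor for the learner, and the timing of launch by counting positive observations. The public table also follows~\cite{gan} and goes back to Newman~\cite{newman}. A coordinator that learns for the whole team appears in~\cite{alk}. We use the alternating bit~\cite{bsw}, the simplest case of bijective basis exchange~\cite{brualdi}, and the halving algorithm~\cite{littlestone}. Bounding the bias of a selection by its information content is standard in adaptive data analysis~\cite{rz}. Initialization combines list-disjunct codes~\cite{inr} with the idea of identifying the true entry of a decoding list by a random key~\cite{langberg}.

\section{Overview of the strategy and of the proof}\label{sec:overview}

\paragraph{Conventions.}
We write $x\lesssim y$ for $x\le Cy$ with $C$ absolute. Unmarked logarithms are natural, and arms are added modulo~$K$. Players round observations down to multiples of $1/N$. This costs at most $mT/N\le1$ and does not increase the width, so in the upper bound all matrices are rounded. A \emph{positive} is a positive observation. A player whose rules are undefined plays arm~$1$.

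Put $\alpha=\beta+\ell$. We assume $\alpha\le T$ and $T\ge4K\ell^2$, since otherwise Theorem~\ref{thm:width} follows from $R_T\le mT$. Let $H$ and $B$ be the largest powers of two with
\[
 H\le\sqrt{KT},\qquad B\le\min\{H,(T/\alpha)^{2/3}\},
\]
and set
\[
 \eta=\frac1{16m^2H},\qquad \gamma=\frac{K\ell}{mH}\le\frac12,\qquad M=N^5 .
\]
Time is divided into \emph{periods} of $H$ rounds, and periods into \emph{epochs} of $B$ rounds. The last of each may be shorter.

\subsection{One epoch}

At the start of epoch~$e$ the coordinator privately draws a uniform \emph{seed} $s_e\in[M]$. In \emph{control rounds} it sends the seed to the followers, preceded once per period by a rounded copy of its scores. The rest of the epoch consists of \emph{play rounds}, in which the followers hop according to the seed and the coordinator learns. Delivery may take many epochs, and some epochs may have no play rounds.

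\subsection{The open-row game}

The protocol reads a common random string $\omega$, called a \emph{row}. For each round $t$ it contains the following independent uniform variables:
\begin{itemize}
\item \emph{schedule coordinates} $\omega_{t,s}\in[0,1]$, one for each $s\in[M]$;
\item \emph{control coordinates}: a bit $\epsilon_t$, a label $k_t\in\{0,\dots,m-1\}$, a number $\upsilon_t\in[0,1]$, offsets $o_{i,t}\in[K-1]$ for all players, and a bit $h_t(v)$ for each message $v$ of Section~\ref{sec:comm}.
\end{itemize}
Besides the seeds, the coordinator draws a private uniform $\zeta_t\in[0,1]$ in each round.

We first analyze the \emph{open-row game}. A set $\cR$ of at most $2^\alpha$ matrices is fixed. Then $\omega$ is drawn and shown to everyone, including the adversary. The adversary chooses $r_t$ from $\omega$ and the earlier arm choices, subject to its final matrix $r^*$ lying in $\cR$. For $r\in\cR$, the \emph{$r$-run} is the execution against the fixed matrix $r$ with the same row and private coins. The actual execution coincides with the $r^*$-run.

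The row is fresh randomness in each $r$-run, but not in the actual execution. We pass between the two with the following standard facts.

\begin{lemma}\label{lem:standard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $X_t\in[0,1]$ is adapted with conditional means $\mu_t$, then $\E e^{\sum_t(X_t-2\mu_t)}\le1$ and $\E e^{\sum_t(\mu_t/2-X_t)}\le1$.
\item If $\E e^{F_j}\le1$ for all $j\in[n]$, then $\E\max_jF_j\le\log n$.
\item If each of $F_1,\dots,F_n$ is a sum of at most $k$ martingale differences bounded in absolute value by $c$, then $\Pr(|F_j|>x)\le2e^{-x^2/(2kc^2)}$ and $\E\max_jF_j\le c\sqrt{2k\log n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Part~(b) is Jensen's inequality with $\max_je^{F_j}\le\sum_je^{F_j}$. Part~(c) follows from the Azuma--Hoeffding bound $\E e^{\lambda F_j}\le e^{\lambda^2kc^2/2}$ and~(b).
\end{proof}

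\subsection{Putting it together}

Initialization lets the players agree on one row of a fixed table, which reduces the real game to the open-row game. Table~\ref{tab:budget} lists the costs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Source & Expected cost, up to a constant & Result\\
\midrule
Learning & $m^3\ell\sqrt{KT}$ & Proposition~\ref{prop:learn}\\
Control rounds & $m^3\ell^2(\sqrt{KT}+T/B)+m^3K^2\ell\alpha$ & Proposition~\ref{prop:comm}\\
Knowledge of the schedule & $m^2\alpha\sqrt{B\ell}$ & Proposition~\ref{prop:bias}\\
Initialization & $m^2K^3\ell\alpha$ & Proposition~\ref{prop:init}\\
\bottomrule
\end{tabular}
\caption{Contributions to the upper bound.}
\label{tab:budget}
\end{table}

\paragraph{Open problems.}
Can one strategy attain the optimal rate for all $b$ at once, and does the answer depend on collision information? Can the rate be attained in polynomial time? What is the rate when the total length of the blackouts is also bounded?

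\paragraph{Organization.}
Sections~\ref{sec:learner}--\ref{sec:bias} analyze the open-row game for a fixed adversary and a fixed comparator $S$. Section~\ref{sec:init} treats initialization, Section~\ref{sec:lower} constructs the jammer for the lower bound, and Section~\ref{sec:proof} proves both theorems.

\section{A learner with hopping followers}\label{sec:learner}

\subsection{Steering the marginals with one arm}

Let $\mathcal P=\{x\in[0,1]^K:\sum_ax_a=m\}$, the convex hull of the indicators of $m$-sets. For each $x\in\mathcal P$ fix a law on $m$-sets with inclusion probabilities $x$. Let $\Samp(x,\cdot)$ turn a uniform number in $[0,1]$ into a set with this law, listed in uniformly random order.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\bar\theta,x\in\mathcal P$. Let $\sigma=(\sigma_0,\dots,\sigma_{m-1})$ be drawn by $\Samp(\bar\theta,\cdot)$, with underlying set $U$, and let $U'$ be a set drawn independently by $\Samp(x,\cdot)$. Let $\varphi:U\to U'$ be the bijection that fixes $U\cap U'$ and is increasing on $U\setminus U'$. Put $A_0=\varphi(\sigma_0)$ and $A_i=\sigma_i$ for $i\ge1$. These arms are distinct, and
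\[
 \Pr(A_0=a)=\frac{x_a}m,\qquad \Pr(A_i=a)=\frac{\bar\theta_a}m\quad(i\ge1),\qquad \Pr(A_0=a\mid\sigma)\le x_a .
\]
\end{lemma}
\begin{proof}
The arm $A_0$ equals $\sigma_0$ or lies outside $U$, so the arms are distinct. Given $U$ and $U'$, each $\sigma_i$ is uniform in $U$, and hence $A_0$ is uniform in $U'$. Finally, $A_0\in U'$ and $U'$ is independent of $\sigma$.
\end{proof}

We use the potential dual to the Fermi--Dirac entropy. For scores $z\in\mathbb R^K$ put
\[
 \Psi(z)=\min_{\lambda\in\mathbb R}\Bigl\{m\lambda+\sum_a\log(1+e^{z_a-\lambda})\Bigr\},\qquad
 \theta_a(z)=\frac1{1+e^{\lambda(z)-z_a}},
\]
where $\lambda(z)$ is the minimizer. The first-order condition says that $\theta(z)\in\mathcal P$.

\begin{lemma}[Feasibility]\label{lem:feasible}
If $z-\bar z\in[0,1/(2m)]^K$, then $x=m\theta(z)-(m-1)\theta(\bar z)$ lies in $\mathcal P$, and $x\ge\theta(z)/2$.
\end{lemma}
\begin{proof}
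Put $\varepsilon=1/(2m)$. The first-order condition gives $0\le\lambda(z)-\lambda(\bar z)\le\varepsilon$, so each $z_a-\lambda$ changes by at most $\varepsilon$. Both $\log\theta_a$ and $\log(1-\theta_a)$ are $1$-Lipschitz in this quantity. Since $(m-1)e^\varepsilon\le(m-1)/(1-\varepsilon)\le m-\frac12$, we get $x_a\ge\theta_a(z)/2$ and $1-x_a\ge(1-\theta_a(z))/2$. Also $\sum_ax_a=m$.
\end{proof}

\subsection{Play rounds and the learning bound}

Only the coordinator keeps scores. They start at zero and change only in play rounds. The \emph{anchor} $\bar z$ of a period is the score vector at its start, rounded down to multiples of $1/(4m)$. In a play round $t$ of epoch~$e$, put $\bar\theta=\theta(\bar z)$, $\theta_t=\theta(z_t)$ and
\[
 x_t=(1-\gamma)\bigl(m\theta_t-(m-1)\bar\theta\bigr)+\frac{\gamma m}K\ind .
\]
The players choose arms as in Lemma~\ref{lem:exchange}, with $\sigma=\Samp(\bar\theta,\omega_{t,s_e})$ and $U'$ given by $\Samp(x_t,\zeta_t)$. A follower needs only the anchor and the seed. The coordinator then updates
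\[
 \hat r_t(a)=\frac{mY_{0,t}}{x_{t,a}}\ind\{A_{0,t}=a\},\qquad z_{t+1}=z_t+\eta\hat r_t .
\]
If some score now exceeds its value at the start of the period by more than $1/(4m)$, the coordinator \emph{halts}. Later rounds count as neither play nor control rounds. Hence Lemma~\ref{lem:feasible} applies in every play round, and
\begin{equation}\label{eq:xbounds}
 x_t\in\mathcal P,\qquad x_t\ge\theta_t/4,\qquad 0\le\eta\hat r_t(a)\le\frac{\eta K}\gamma=\frac1{16m\ell}.
\end{equation}

Put $y_t=((m-1)\bar\theta+x_t)/m$. In a play round, let $D_t$ be the average over $\zeta_t$ alone of
\begin{equation}\label{eq:D}
 \ip{y_t}{r_t}-Y_t+\ip{\ind_S-\theta_t}{r_t-\hat r_t}.
\end{equation}
In other rounds put $D_t=0$. By Lemma~\ref{lem:exchange} and~\eqref{eq:xbounds},
\begin{equation}\label{eq:moments}
 \E_{\zeta_t}\hat r_t(a)\le m,\qquad \E_{\zeta_t}\bigl[\theta_{t,a}\hat r_t(a)^2\bigr]\le4m^2,\qquad |D_t|\le2m+m^2\le2m^2 .
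\end{equation}
These bounds hold for every value of the row. In an $r$-run, Lemma~\ref{lem:exchange} also shows that $D_t$ has mean zero over the fresh coordinate $\omega_{t,s_e}$. Thus the $D_t$ are martingale differences in each $r$-run, even given all control coordinates and seeds. In the actual execution their sum measures what the adversary gains from knowing the schedule.

\begin{proposition}[Learning]\label{prop:learn}
The coordinator halts with probability at most $1/(mT)$, and
\[
 \E\sum_{t\text{ play}}\bigl(r_t(S)-Y_t\bigr)\le\E\sum_tD_t+Cm^3\ell\sqrt{KT}.
\]
\end{proposition}
\begin{proof}
The vector $r_t$ is chosen before $\zeta_t$ is drawn, so~\eqref{eq:moments} bounds conditional moments in the actual execution. Fix an arm and a period, and apply Lemma~\ref{lem:standard}(a) to $X_t=\gamma\hat r_t(a)/K$. Except with probability $e^{-2\ell}\le N^{-2}$, the score grows during the period by at most
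\[
 2m\eta H+2\ell\eta K/\gamma=1/(4m).
\]
A union bound gives halting probability at most $KT/N^2\le1/(mT)$.

For $\delta\in[0,1]^K$, using $\lambda(z)$ in the definition of $\Psi(z+\delta)$ gives
\[
 \Psi(z+\delta)-\Psi(z)\le\sum_a\log\bigl(1+\theta_a(z)(e^{\delta_a}-1)\bigr)\le\sum_a\theta_a(z)(\delta_a+\delta_a^2).
\]
We have $\Psi(z)\ge\sum_{a\in S}z_a$, because $\log(1+e^x)\ge\max\{x,0\}$. Taking $\lambda=\log(K/m)$ gives $\Psi(0)\le m\log(eK/m)\le m\ell$. Telescoping and~\eqref{eq:moments} now yield
\[
 \E\sum_{t\text{ play}}\ip{\ind_S-\theta_t}{\hat r_t}\le\frac{m\ell}\eta+4m^2K\eta T .
\]
Finally $\ip{y_t}{r_t}\ge\ip{\theta_t}{r_t}-\gamma$. Therefore $r_t(S)-Y_t$ is at most the sum of~\eqref{eq:D}, $\ip{\ind_S-\theta_t}{\hat r_t}$ and $\gamma$. Since $H>\frac12\sqrt{KT}$, each of $m\ell/\eta$, $m^2K\eta T$ and $\gamma T$ is $O(m^3\ell\sqrt{KT})$.
\end{proof}

\section{Seed and score communication}\label{sec:comm}

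A channel on a uniformly random arm can cost order $K$ per bit, which is too much for sending $K$ scores per period. Our channel therefore shifts toward the arms on which it has been succeeding.

\subsection{Messages and arm rules}

The message set $\cV$ consists of
\[
 \mathrm{SCORE}(a,j),\quad\mathrm{GO}(e,s),\quad\mathrm{DOUBLE}(a)\qquad(a\in[K],\ 0\le j\le T,\ e\in[T],\ s\in[M]),
\]
so $|\cV|\le N^6$. The coordinator sends messages $v_1,v_2,\dots$ one at a time. The transmission of $v_n$ is \emph{flight}~$n$. Let $w_{n,a}=2^j$, where $j$ counts the occurrences of $\mathrm{DOUBLE}(a)$ among $v_1,\dots,v_{n-1}$, and put
\[
 \pi_n(a)=\frac{w_{n,a}}{2\|w_n\|_1}+\frac1{2K},\qquad \pi_0=\pi_1 .
\]
The \emph{channel arm} $c_{n,t}$ is drawn from $\pi_n$ by applying its inverse distribution function to $\upsilon_t$. Anyone who knows $v_1,\dots,v_{n-1}$ can compute it. Player~$i$ \emph{steps aside from} an arm $c$ by playing $c+o_{i,t}\ne c$.

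At the start of every epoch all players are \emph{talking}. A \emph{control round} is one in which the coordinator is talking. During flight~$n$ it acts as follows.
\begin{itemize}
\item If $\epsilon_t\not\equiv n\pmod2$, it plays $c_{n+1,t}$.
\item If $\epsilon_t\equiv n$ and $h_t(v_n)=1$, it steps aside from $c_{n,t}$.
\item If $\epsilon_t\equiv n$ and $h_t(v_n)=0$, it plays $c_{n,t}$. A positive then \emph{confirms} follower $k_t$ if $k_t\ge1$, and is a \emph{hit} on arm $c_{n,t}$ if $k_t=0$.
\end{itemize}
The flight ends when every follower has been confirmed during it.

Each follower keeps a set of \emph{candidates}, initially $\cV$. Suppose follower~$i$ is talking and has decoded $j$ messages, and let $n'\in\{j,j+1\}$ have parity $\epsilon_t$.
\begin{itemize}
\item If $n'=j+1$ and $k_t=i$, it \emph{listens} by playing $c_{n',t}$. After a positive it discards all candidates $v$ with $h_t(v)=0$. If one candidate remains, it decodes that message and resets its candidates to $\cV$.
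\item Otherwise it steps aside from $c_{n',t}$.
\end{itemize}
Flights, confirmations and candidate sets persist across epoch boundaries.

The coordinator keeps a first-in, first-out queue. At the start of a period it appends $\mathrm{SCORE}(a,4m\bar z_a)$ for all $a$; before a halt these values are at most $T$. At the start of epoch~$e$, after any such scores, it appends $\mathrm{GO}(e,s_e)$. If it is talking and no flight is in progress, it starts the next flight, say~$n$. Call arm $a$ \emph{due} if it has received at least $2w_{n,a}$ hits since round~$1$. If some arm is due, then $v_n=\mathrm{DOUBLE}(a)$ for the least such arm. Otherwise $v_n$ is removed from the front of the queue.

A follower stops talking when it decodes the GO message of the current epoch. For the rest of the epoch it plays its arm $\sigma_i$ from Section~\ref{sec:learner}, using that seed and the last scores it decoded. The coordinator stops talking when the flight of this message ends, and the remaining rounds of the epoch are play rounds. A GO message of an earlier epoch has no effect. In particular, the queue is nonempty whenever a flight starts.

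\begin{lemma}[No errors]\label{lem:noerror}
Until the coordinator halts, the following hold for all rewards and coins. In a round of flight~$n$, each follower has decoded exactly $v_1,\dots,v_j$ for some $j\in\{n-1,n\}$. If $j=n-1$, it is talking, is unconfirmed, and has $v_n$ as a candidate. If $j=n$, its candidate set is $\cV$. In a play round all followers use the current anchor and seed.
\end{lemma}
\begin{proof}
Induct on rounds. A follower with $j=n$ listens only when $\epsilon_t\not\equiv n$. It then collides with the coordinator on $c_{n+1,t}$ and discards nothing.

A follower $i$ with $j=n-1$ plays $c_{n,t}$ whenever $\epsilon_t\equiv n$ and $k_t=i$. So it cannot be confirmed, and a positive while listening implies $h_t(v_n)=1$. It therefore keeps $v_n$, and can decode nothing else.

When flight~$n$ ends, all followers thus have $j=n$. They have stopped talking only if $v_n$ is the current GO message. In that case the next flight starts in a new epoch, when they are talking again. The current scores precede this GO message in the queue, which proves the last assertion.
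\end{proof}

\subsection{Communication costs}

An arm is doubled only when due, so $w_{n,a}$ never exceeds the larger of $1$ and the number of hits on $a$. There are therefore at most $K\ell$ DOUBLE messages, and the number of flights is at most
\[
 n_*=K\lceil T/H\rceil+\lceil T/B\rceil+K\ell\lesssim\sqrt{KT}+T/B .
\]
Let $P_n$ count the hits in flight $n$, even if it is unfinished. Put $p_0=45\ell$ and $X=\sum_n(P_n-p_0)_+$.

\begin{lemma}[Excess hits]\label{lem:hits}
In the actual execution, $\E X\le20\alpha$.
\end{lemma}
\begin{proof}
Consider a round of flight~$n$ in an $r$-run. Condition on the past and on the schedule coordinates of the round. Let $\Gamma_t$ be the set of arms that have positive reward and are not taken by a follower who has stopped talking. When $\epsilon_t\equiv n$, Lemma~\ref{lem:noerror} shows that every talking follower either listens on $c_{n,t}$ or steps aside from it. Hence
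\begin{equation}\label{eq:hit}
 \Pr(\text{hit on }a)=\frac{\pi_n(a)\ind\{a\in\Gamma_t\}}{4m}.
\end{equation}
Let $\mu=\pi_n(\Gamma_t)/(4m)$ be the probability of a hit. A given follower that has not decoded $v_n$ discards a given candidate $v\ne v_n$ with probability $\mu/2$. A given follower that has decoded is confirmed with probability $\mu$. Both events are disjoint from a hit.

It follows that, during the flight, $(3/2)^{\text{hits}}$ times the indicator that follower $i$ has not yet discarded $v$ is a martingale. So $p$ hits precede this discard with probability at most $(2/3)^p$. Likewise, $p$ hits occur between the decoding and the confirmation of $i$ with probability at most $2^{-p}$. If $P_n\ge p$, then some follower has at least $p/2$ hits in one of these two stages. Given the history at the start of the flight,
\[
 \Pr(P_n\ge p)\le2m|\cV|(2/3)^{p/2}\le N^7e^{-p/5}.
\]
Thus $\Pr(P_n\ge p_0+j)\le N^{-2}e^{-j/5}$, and the conditional mean of $e^{(P_n-p_0)_+/10}$ is at most $1+10N^{-2}\le1+1/T$. There are at most $T$ flights, so $\E e^{X/10-1}\le1$ in each $r$-run. Lemma~\ref{lem:standard}(b), applied over $r\in\cR$, gives $\E X\le10(1+\alpha)$ in the actual execution.
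\end{proof}

\begin{proposition}[Cost of control rounds]\label{prop:comm}
\[
 \E\sum_{t\text{ control}}r_t(S)\lesssim m^3\ell^2\bigl(\sqrt{KT}+T/B\bigr)+m^3K^2\ell\alpha .
\]
\end{proposition}
\begin{proof}
\emph{From rewards to hits.} Fix an arm $a$. Let $W$ be the sum of $1/\pi_n(a)$ over the hits on $a$, where $n$ is the flight of the hit. Each term is at most $2K$. In an $r$-run, given the past, the followers' scheduled arms contain $a$ with probability $(m-1)\bar\theta_a/m\le1-1/m$. By~\eqref{eq:hit}, the increment of $W$ in a control round has conditional mean at least $r_t(a)/(4m^2)$. Apply Lemma~\ref{lem:standard}(a) to the increments of $W/(2K)$, and then part~(b) over $r\in\cR$. In the actual execution this gives
\begin{equation}\label{eq:W}
 \E\sum_{t\text{ control}}r_t(a)\le8m^2\,\E W+16m^2K\alpha .
\end{equation}

\emph{A pathwise bound on $W$.} Call flight~$n$ \emph{late} if, after its last round, some arm $a'$ has at least $2w_{n,a'}$ hits. If a late flight does not carry a DOUBLE message, the weights are unchanged, so the next flight, if any, does. Hence at most $2K\ell+1\le3K\ell$ flights are late. They contribute at most $2K(3K\ell p_0+X)$ to $W$.

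Let $Z\le n_*p_0+X$ be the total number of hits, so that $\|w_n\|_1\le K+Z$. If the $j$-th hit on $a$ occurs in a flight $n$ that is not late, then $j<2w_{n,a}$, and so $1/\pi_n(a)\le4(K+Z)/j$. Since $\sum_{j\le T}1/j\le\ell$,
\[
 W\le4\ell(K+n_*p_0+X)+2K(3K\ell p_0+X).
\]
Lemma~\ref{lem:hits} and $\alpha\ge\ell$ give $\E W\lesssim\ell^2n_*+K^2\ell\alpha$. Substitute this in~\eqref{eq:W} and sum over $a\in S$.
\end{proof}

\section{What the adversary gains from the schedule}\label{sec:bias}

The adversary may learn the whole schedule of an epoch as soon as the seed is sent. We show that it can use this knowledge in only $\alpha$ epochs, and that on average each use is worth about $\sqrt B$.

\begin{proposition}\label{prop:bias}
In the actual execution, $\E\sum_tD_t\le1+8m^2\alpha\sqrt{B\ell}$.
\end{proposition}
\begin{proof}
Let $\Delta_e(r)$ be the sum of $D_t$ over epoch~$e$ in the $r$-run. It depends on $r$ only through the end of that epoch, and $|\Delta_e(r)|\le2m^2B\le N$.

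\emph{Step 1: a forecast.} At the start of epoch~$e$, consider the matrices of $\cR$ that agree with the rewards so far. Group them by their restriction to epoch~$e$, and let $r^{(e)}$ be a member of a largest group, chosen by a fixed rule. Let $\mathcal E$ be the set of epochs $e$ on which $r^*$ differs from $r^{(e)}$. Each such epoch at least halves the number of consistent matrices, so $|\mathcal E|\le\alpha$.

Put $\lambda_0=5m^2\sqrt{B\ell}$ and $\phi(x)=\max\{x,-\lambda_0\}$. For $e\notin\mathcal E$ we have $\Delta_e(r^*)=\Delta_e(r^{(e)})\le\phi(\Delta_e(r^{(e)}))$. Since $\phi\ge-\lambda_0$,
\begin{equation}\label{eq:split}
 \sum_e\Delta_e(r^*)\le\sum_e\phi\bigl(\Delta_e(r^{(e)})\bigr)+\alpha\lambda_0+\sum_{e\in\mathcal E}\Delta_e(r^*).
\end{equation}

\emph{Step 2: epochs where the forecast fails.} There are at most $2^\alpha(T+1)^\alpha\le N^\alpha$ pairs consisting of a matrix $r\in\cR$ and a set of at most $\alpha$ epochs. For each fixed pair, the sum of $\Delta_e(r)$ over the set consists of at most $\alpha B$ martingale differences bounded by $2m^2$. By Lemma~\ref{lem:standard}(c), the last sum in~\eqref{eq:split} has expectation at most
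\[
 2m^2\sqrt{2\alpha B\cdot\alpha\ell}\le3m^2\alpha\sqrt{B\ell}.
\]

\emph{Step 3: the forecast gains nothing.} Let $\mathcal G_e$ be generated by the whole row and the private coins of earlier epochs. The forecast $r^{(e)}$ is $\mathcal G_e$-measurable, and $s_e$ is independent of $\mathcal G_e$. With $F_{r,s}=\E[\phi(\Delta_e(r))\mid\mathcal G_e,\,s_e=s]$, we get
\[
 \E\,\phi\bigl(\Delta_e(r^{(e)})\bigr)\le\E\max_{r\in\cR}\frac1M\sum_{s=1}^MF_{r,s}.
\]
Condition on all variables generating $\mathcal G_e$ except the schedule coordinates of epoch~$e$. This fixes the state of every $r$-run at the start of the epoch. Then $F_{r,s}$ depends only on the coordinates $\omega_{t,s}$ of that epoch and that seed. For fixed $r$, the variables $F_{r,1},\dots,F_{r,M}$ are therefore independent, and they lie in $[-N,N]$.

Under this conditioning and $s_e=s$, the sum $\Delta_e(r)$ has mean zero. It falls below $-\lambda_0$ with probability at most $2e^{-25\ell/8}\le2N^{-3}$. Hence each $F_{r,s}$ has mean at most $2N^{-2}$. Lemma~\ref{lem:standard}(c), applied to the centered averages, bounds the expected maximum by
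\[
 2N^{-2}+2N\sqrt{2\alpha/M}\le3/N,
\]
where we used $2\alpha\le N$. There are at most $T$ epochs, so the first sum on the right of~\eqref{eq:split} has expectation at most~$1$.
\end{proof}

\section{Initialization}\label{sec:init}

The players must agree on a row index of more than $\beta$ bits, under the eyes of the adversary. Each follower first broadcasts a random name. The coordinator obtains a short list containing all these names, and broadcasts that list together with its index. A follower recognizes the true broadcast because it contains the follower's own name.

\subsection{Names, announcements and launch}

Put
\[
 \kappa=\beta+(m+9)\ell,\quad L=2K\ell,\quad u_0=3(m+1)\kappa L+2,\quad q=Ku_0,\quad q_k=50^{k-1}q .
\]
A \emph{name} is an element of $\{0,1\}^\kappa$. An \emph{announcement} is a pair $(J,\Lambda)$ of a name and a set of at most $L$ names. A \emph{word} is a name or an announcement; there are at most $2^{3\kappa L}$ words. The public \emph{table} gives each word $u$ a codeword $f_u:[T]\to[K]$, and gives each name $J$ a row $\omega^J$. A word $u$ \emph{survives} a positive on arm $a$ in round $t$ if $f_u(t)\ne a$. A word whose codeword is being played survives all positives of the other players.

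Each player privately draws a uniform name $\iota_i$ and starts by playing $f_{\iota_i}$. Write $J=\iota_0$. Each player counts its own positives and takes the following steps, effective from the next round.
\begin{enumerate}
\item At count $q_1$, the coordinator lets $\Lambda$ be the set of names that survived all its positives. It switches to $f_{(J,\Lambda)}$.
\item At count $q_3$, follower $i$ finds the unique announcement that lists $\iota_i$ and survived its positives numbered $q_2+1,\dots,q_3$. It reads $J$ from this announcement and keeps playing $f_{\iota_i}$.
\item At count $q_4$, the coordinator switches to the channel arms $c_{1,t}$ of $\omega^J$.
\item At count $q_5$, follower $i$ starts the protocol of Section~\ref{sec:comm} with row $\omega^J$, talking and with nothing decoded.
\item At count $q_6$, the coordinator \emph{launches}. It starts the same protocol, in the state it would have reached by running it from round~$1$ with all observations zero.
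\end{enumerate}

\subsection{The public table}

Let $\chi\in\{0,1\}^{T\times K}$ be a pattern of positive rewards, and put $G_t=\sum_{s\le t}\sum_a\chi_s(a)$. We define two kinds of \emph{tests} for $\chi$. Each is applied to a tuple of $m+1$ distinct words and reads only their table entries.

A \emph{clock test} is specified by $\chi$, a player $i$, a round $t$, and $m+1$ switching times in $[T+1]$. It is applied to names $\iota_0,\dots,\iota_{m-1}$ and an announcement $u$. At the given times, let the coordinator switch from $f_{\iota_0}$ to $f_u$ and then to the channel arms $c_{1,\cdot}$ of $\omega^{\iota_0}$. Let each follower switch at its given time from its codeword to its arm rule for talking with nothing decoded, in the same row. The test fails if the count of player $i$ after round $t$ lies outside
\begin{equation}\label{eq:clock}
 \Bigl[\frac{G_t}{12K}-u_0,\ \frac{2G_t}K+u_0\Bigr].
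\end{equation}

A \emph{forgery test} is specified by $\chi$, a follower $i$ and a round $t$. It is applied to names $\iota_1,\dots,\iota_{m-1}$ and announcements $u,u'$. Let the players play $f_u,f_{\iota_1},\dots,f_{\iota_{m-1}}$ from round $t$ on. The test fails if $i$ then gets at least $q$ positives and $u'$ survives the first $q$.

There are at most $2mT(T+1)^{m+1}\le N^{m+2}$ tests per pattern.

For a nonempty set $\cR$ of at most $2^\alpha$ rounded matrices, let $V_{\cR,S}(\omega)$ be the largest expected value of $\sum_t(r_t(S)-Y_t)$ that an adversary can obtain in the open-row game when the row is $\omega$. This is a maximum over finitely many adversaries, and $|V_{\cR,S}|\le mT$.

\begin{lemma}[A good table]\label{lem:table}
There is a table with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Any $q$ pairs $(t,a)$ with distinct rounds are survived by fewer than $L$ names.
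\item Every test has a \emph{cover}: a set of at most $N^3$ words that meets every tuple on which the test fails.
\item For all $\cR$ and $S$ as above, $2^{-\kappa}\sum_JV_{\cR,S}(\omega^J)\le\E_\omega V_{\cR,S}(\omega)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all codeword entries uniformly and all rows from their law, independently. We show that each property fails with probability at most $1/4$.

(i) The failure probability is at most $(KT)^q2^{\kappa L}e^{-qL/K}$. Since $qL/K=q\ell+u_0L/2$ and $u_0\ge2\kappa$, this is at most $(KT/N)^q\le1/4$.

(ii) Fix a test and a tuple. A forgery test fails with probability at most $(1-1/K)^q\le e^{-u_0}$, because $f_{u'}$ is independent of the other codewords.

In a clock test the rounds are independent. Fix a round $s$ and condition on $\epsilon_s=0$, so that no follower listens. Given the channel arm, the players' arms are independent, and no follower puts mass above $1/(K-1)$ on an arm. Averaging over the channel arm, the coordinator meets a given follower with probability at most $1/K$. Thus player $i$ is alone with unconditional probability at least
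\[
 \frac12\Bigl(1-\frac1{K-1}\Bigr)^{m-1}\ge\frac1{2e}\ge\frac16 .
\]
The joint law of the arms is invariant under a common cyclic shift, so the arm of $i$ is uniform given that $i$ is alone. Its expected count therefore lies in $[G_t/(6K),G_t/K]$. By Lemma~\ref{lem:standard}(a) and Markov's inequality, the test fails with probability at most $2e^{-u_0}$.

Disjoint tuples fail independently. So a given test has $N^2$ pairwise disjoint failing tuples with probability at most
\[
 \bigl(2^{3(m+1)\kappa L}\cdot2e^{-u_0}\bigr)^{N^2}\le2^{-N^2}.
\]
There are at most $2^{KT}N^{m+2}\le2^{N^2-2}$ tests. If none has that many disjoint failing tuples, the words of a maximal disjoint family form a cover of size at most $(m+1)N^2\le N^3$.

(iii) By Hoeffding's inequality, a given pair $(\cR,S)$ fails with probability at most $\exp(-2^\kappa/N^2)\le\exp(-2^\alpha N^8)$. There are at most $2^K(N+1)^{KT2^\alpha}\le\exp(2^\alpha N^2)$ pairs.
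\end{proof}

Fix such a table, with its covers, as part of the strategy. The adversary is chosen afterwards.

\subsection{Correctness and cost}

\begin{proposition}[Initialization]\label{prop:init}
Fix an adversary of width at most $\beta$. With probability at least $1-1/N$ over the names, the following hold. The rounds before launch, or all rounds if there is no launch, contain $O(m^2K^3\ell\alpha)$ positive reward entries. At launch every follower is in the initial state of the protocol with row $\omega^J$.
\end{proposition}
\begin{proof}
\emph{Good names.} Consider the covers of all tests whose pattern comes from a matrix that the adversary can produce. Call a name \emph{tainted} if it equals or occurs in a word of one of these covers. At most $2^\beta N^{m+2}N^3(L+1)\le2^\beta N^{m+7}$ names are tainted. Since $2^\kappa\ge2^\beta N^{m+9}$, the players' names are distinct and untainted with probability at least $1-1/N$. Assume this. Then every test for the realized pattern passes on any tuple in which each word equals or contains a player's name.

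\emph{Order of the steps.} We show by induction over the rounds before launch that every step is well defined, every follower reads the true $J$, and no follower gets a positive while listening. Suppose the arms through round $t$ were chosen under these conditions. They are then the arms of a clock test applied to $\iota_0,\dots,\iota_{m-1},(J,\Lambda)$; take $\Lambda=\varnothing$ if the coordinator has not yet switched. So all counts lie in~\eqref{eq:clock}, and any two counts $n,n'$ satisfy $n'\le24n+25u_0$. As $u_0\le q$, this gives
\begin{equation}\label{eq:order}
 \text{if one count is at least $q_{k+1}$, then every count exceeds $q_k$.}
\end{equation}

Until step~1 all followers play their codewords, by~\eqref{eq:order}. Their names therefore lie in $\Lambda$, and $|\Lambda|<L$ by Lemma~\ref{lem:table}(i).

Next consider the rounds after the $q_2$-th positive of follower $i$, up to its $q_3$-th. By~\eqref{eq:order}, the coordinator plays $f_{(J,\Lambda)}$ and all followers play their codewords throughout. So $(J,\Lambda)$ survives. Any other announcement $u'$ that lists $\iota_i$ contains a player's name. The forgery test for $\iota_1,\dots,\iota_{m-1},(J,\Lambda),u'$ therefore passes, and $u'$ does not survive. Hence step~2 returns the true $J$.

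When a follower takes step~4, the coordinator has taken step~3. Until launch it occupies the only arm on which that follower can listen. This completes the induction.

By~\eqref{eq:order}, all followers take step~4 before launch, and they discard no candidate before it. Finally, the coordinator's count before launch is at most $q_6$. So~\eqref{eq:clock} gives $G_t\le12K(q_6+u_0)\lesssim mK^3\ell\kappa\lesssim m^2K^3\ell\alpha$.
\end{proof}

\section{The lower bound}\label{sec:lower}

Fix any strategy, and allow collision information. Let $\rho_t(a)$ be independent fair bits for $a\le m+1$, and zero for the other arms. The \emph{shortfall} of round $t$ is
\[
 \frac m{m+1}\sum_ar_t(a)-Y_t ,
\]
the average of $r_t(S)-Y_t$ over the $m$-subsets of $[m+1]$. By averaging, it suffices to give a randomized jammer with large expected total shortfall.

\subsection{One block}

Consider a block of $n$ consecutive rounds, and fix the history of arms and rewards before it. This history determines every player's observations. Its occurrence therefore imposes a separate condition on each player's private coins, and these coins remain independent.

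Let $\mu$ be the expected shortfall of the block if it is not blacked out, given this history and the block's rewards. The jammer can compute $\mu$ before the block begins. Write $\mu^\pm=\max\{\pm\mu,0\}$.

\begin{lemma}\label{lem:block}
There is $c>0$, depending only on $m$, such that for every history, with expectations over the block's rewards, $\E\mu\ge0$ and either $\E\mu\ge c$ or $\E\mu^-\ge c\sqrt n$.
\end{lemma}
\begin{proof}
Call a round \emph{clean} if the players occupy $m$ distinct arms of $[m+1]$. For a law $P$ of the players' arms, define $y(P)\in[-1,1]^{m+1}$ by
\[
 y_a(P)=\frac m{m+1}-P(\text{exactly one player is on }a).
\]

\emph{Independent players.} Suppose $P$ is a product law that is clean almost surely. The players' supports are then disjoint subsets of $[m+1]$. Since $2m>m+1$, one support is a single arm, and so $y(P)\ne0$. After merging all arms above $m+1$ into one symbol, the product laws lie in a compact set that does not depend on $K$. Hence there is $\delta=\delta_m>0$ such that
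\begin{equation}\label{eq:compact}
 P(\text{not clean})+\|y(P)\|_\infty\ge3\delta\qquad\text{for every product law }P.
\end{equation}

\emph{Decomposition.} Let $P_t$ be the law of the arms in round $t$, given the history and the block's rewards. It depends only on rewards before round $t$. With $y_t=y(P_t)$ and vectors restricted to $[m+1]$,
\[
 \mu=\sum_t\ip{\rho_t}{y_t}=Q+Z,\qquad Q=\frac12\sum_t\ip{\ind}{y_t},\qquad Z=\sum_t\ip{\rho_t-\tfrac12\ind}{y_t}.
\]
The sum $Z$ is a martingale, and $\ip{\ind}{y_t}\ge P_t(\text{not clean})$. Thus $\E\mu=\E Q\ge0$, and $2Q$ bounds the probability that some round of the block is not clean.

\emph{Few collisions force variance.} Fix block rewards with $Q\le\delta/2$. Compare the real execution with one in which, throughout the block, each player is given the feedback it would get if it were alone. In the second execution the arms of each round have a product law $P_t'$. With probability at least $1-\delta$, the two executions are identical and all their rounds are clean. So $P'_t(\text{not clean})\le\delta$ and $\|y_t-y(P'_t)\|_\infty\le\delta$. By~\eqref{eq:compact}, $\|y_t\|_\infty\ge\delta$ for every $t$.

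If $\E Q\le\delta/4$, then $Q\le\delta/2$ with probability at least $1/2$, and
\[
 \E Z^2=\frac14\E\sum_t\|y_t\|_2^2\ge\frac{\delta^2n}8 .
\]
The increments of $Z$ are bounded by $m$, so Lemma~\ref{lem:standard}(c) gives $\E Z^4\le16m^4n^2$. By H\"older's inequality,
\[
 \E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge4c'\sqrt n
\]
for some $c'>0$ depending only on $m$. Take $c=\min\{c',\delta/4\}$. If $\E\mu<c$, then $\E\mu^-\ge\frac12\E|Z|-\E Q\ge c\sqrt n$.
\end{proof}

\subsection{The jammer}

\begin{proposition}\label{prop:lower}
For $1\le b\le T$, some $b$-jammer forces $R_T\ge(c/8)\,T^{1/3}b^{2/3}$.
\end{proposition}
\begin{proof}
Put $g=\lfloor(T/b)^{1/3}\rfloor$. Split the first $bg^3$ rounds into $b$ groups, each of $g$ blocks of $n=g^2$ rounds. In each group the jammer draws an independent uniform index $I\in[g]$, and blacks out block $I$ if and only if its value $\mu$ is negative. It blacks out nothing else.

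Fix a group, and let $\mu_j$ be the value of its $j$-th block in the execution where this group has no blackout. This variable is independent of $I$. On $\{I\ge j\}$, the real execution agrees with that one up to the start of block~$j$. The expected shortfall of the block is therefore $\E\mu_j$ given $I>j$, and $\E\mu_j^+=\E\mu_j+\E\mu_j^-$ given $I=j$. Given $I<j$, its rewards are still independent of the history, so its expected shortfall is nonnegative by Lemma~\ref{lem:block}. In total, block~$j$ has expected shortfall at least
\[
 \Pr(I\ge j)\,\E\mu_j+\frac1g\,\E\mu_j^-\ge0 .
\]
For $j\le\lceil g/2\rceil$ we have $\Pr(I\ge j)\ge1/2$. Applying Lemma~\ref{lem:block} to each history, with $\sqrt n=g$, shows that this expression is at least $c/2$. The rounds outside the groups have nonnegative expected shortfall. The total is at least $cbg/4\ge(c/8)T^{1/3}b^{2/3}$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

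\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{The open-row game.} Rounds after a halt cost at most $1$ in expectation, and a control round costs at most $r_t(S)$. The choice of $B$ gives
\[
 T/B\lesssim\sqrt{KT}+T^{1/3}\alpha^{2/3},\qquad \alpha\sqrt B\le T^{1/3}\alpha^{2/3}.
\]
Apply Propositions~\ref{prop:learn}, \ref{prop:comm} and~\ref{prop:bias} to the adversary that plays optimally for each row. For every $S$ and every $\cR$ of size at most $2^\alpha$, we obtain
\begin{equation}\label{eq:open}
 \E_\omega V_{\cR,S}(\omega)\lesssim m^3\ell^2\bigl(\sqrt{KT}+T^{1/3}\alpha^{2/3}\bigr)+m^3K^2\ell\alpha .
\end{equation}

\emph{The real game.} Fix an adversary of width at most $\beta$ and a comparator $S$. Let $\cR$ consist of its possible matrices with the first $\tau$ rounds replaced by zeros, for all $0\le\tau\le T$. Then $|\cR|\le2^\beta(T+1)\le2^\alpha$.

Fix names for which Proposition~\ref{prop:init} holds. The execution before launch is then deterministic; let it last $\tau$ rounds. Its regret is $O(m^2K^3\ell\alpha)$. In the open-row game with row $\omega^J$, consider the adversary that gives zero rewards for $\tau$ rounds and then continues as the real adversary does after this initialization. Zero rewards leave the followers in their initial state and bring the coordinator to its launch state. From round $\tau+1$ on, the two executions therefore have the same law. So the expected regret against $S$ after launch is at most $V_{\cR,S}(\omega^J)$.

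The remaining names have probability at most $1/N$, and for them the regret is at most $mT\le V_{\cR,S}(\omega^J)+2mT$. Since $J$ is uniform, Lemma~\ref{lem:table}(iii) gives
\[
 \E\sum_t\bigl(r_t(S)-Y_t\bigr)\le Cm^2K^3\ell\alpha+\E_\omega V_{\cR,S}(\omega)+1+2mT/N .
\]
Insert~\eqref{eq:open} and add the cost of rounding. Finally, $\ell\lesssim(KT)^{1/4}$ implies $T^{1/3}\alpha^{2/3}\lesssim T^{1/3}\beta^{2/3}+\sqrt{KT}$, and $m^3K^2\le m^2K^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:width} with $\beta=2b\ell$. Proposition~\ref{prop:lower} gives the term $T^{1/3}b^{2/3}$ of the lower bound.

For the other term we use the known lower bound for bandits with multiple plays~\cite{unk}. For $m<K\le T$, a centralized learner that picks $m$ distinct arms per round and sees their rewards has regret at least $c'_m\sqrt{KT}$ against some oblivious adversary, with $c'_m>0$ depending only on $m$. Such a learner can simulate any team, with collision information, and earn at least as much. An oblivious adversary is a $b$-jammer for every $b$. Averaging the two lower bounds completes the proof.
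\end{proof}

\end{document}
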